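# Continuous Selection Without Sorting in a Complete Metric Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider whether a space must be weakly orderable when a point can be chosen continuously from each of its nonempty closed sets. Hrušák and Martínez-Ruiz showed that continuous choice from pairs is not enough, and the case of all closed sets has remained open. We settle it in ZFC with a zero-dimensional, completely metrizable space that has such a continuous selection, although sorting under any linear order has uncountably many discontinuities.

## 1 Introduction

The *weak orderability problem* (van Mill & Wattel, 1981) asks whether a space that admits continuous choice must also admit continuous sorting, in the form of a linear order with open rays. Continuous choice from pairs suffices for connected spaces (Michael, 1951) and for compact spaces (van Mill & Wattel, 1981). It also suffices for separable metrizable spaces and for countably compact spaces (see Gutev, 2023; 2026).

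Hrušák & Martínez-Ruiz (2009) proved that it does not suffice in general. Their example is an uncountable Ψ-space, and such a space has no continuous selection on all its closed sets (Hrušák et al., 2001). Whether a selection on all closed sets forces weak orderability is recorded as open by Gutev (2026). Here we show that it does not, even for complete metric spaces.

Our framing follows the treatment of the responsibility problem by Hayes et al. (2023). They divide the maps that list a finite subset of $\mathbb R^d$ into those that sort and those that do not. They then follow a pair of elements to the boundary at which its order is inverted, and find uncountably many discontinuities for both kinds of map. We build a space on which the two cases come apart.

For sorting maps, there are again uncountably many discontinuities. Our space is totally disconnected, but the pressing down lemma carries the order of a pair around a loop that rotates a triangle, much like the rotating polygon of Zhang et al. (2020), and this contradicts transitivity. Maps that do not sort escape because only two vertices of the triangle can complete the loop together. The main work is to extend this freedom to every closed set.

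The base of our space is a variant of an example of Kulesza (1990); see also Levin (2000). The full sets used to analyse it go back to Fleissner (1978). Selecting by repeated shrinking is the method of Engelking et al. (1968) and Choban (1970). It normally relies on arbitrarily fine clopen partitions, which our space lacks, so we let the cuts depend on the closed set being shrunk.

## 2 The Weak Orderability Problem

For a Hausdorff space $X$, let $\mathcal F(X)$ be the set of its nonempty closed subsets. It carries the Vietoris topology, generated by the families $\{T: T\subseteq W\}$ and $\{T:T\cap W\ne\emptyset\}$ for open $W$.

**Definition 1.** A *selection* is a map $f\colon\mathcal F(X)\to X$ with $f(S)\in S$ for every $S$.

**Definition 2.** A linear order $\prec$ on $X$ *settles* a pair $x\prec y$ if there are neighbourhoods $U\ni x$ and $V\ni y$ such that $x'\prec y'$ for all $x'\in U$, $y'\in V$. The space is *weakly orderable* if, for some linear order, all rays $\{y:y\prec x\}$ and $\{y:x\prec y\}$ are open.

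Sorting is continuous at a pair exactly when the pair is settled. An order with open rays settles every pair $x\prec y$: use the two rays at a point between them or, if there is none, the rays below $y$ and above $x$.

We now prepare the example. Give $\omega_1$ its order topology. Let $\Omega$ be the set of countable successor ordinals and $\Lambda$ the set of nonzero countable limit ordinals. For $\lambda\in\Lambda\cup\{0\}$ and $m<\omega$, the parity $p(\lambda+m)$ is $m \bmod 2$. Write $\Omega_0$ and $\Omega_1$ for the even and odd successors. A *node* is a finite, possibly empty, sequence from $\Omega$. Sequences are indexed from $0$ and concatenated by juxtaposition.

By Ulam's theorem, $\Lambda$ splits into $\aleph_1$ disjoint stationary sets. Name them $\Lambda_c$, one for each node $c$, together with $\Lambda^0$ and $\Lambda^1$.

- An ordinal $\alpha\in\Lambda_c$ is *plain*. We put $c(\alpha)=c$ and $\alpha^*=\alpha+1$.
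- An ordinal $\alpha\in\Lambda^0\cup\Lambda^1$ is *twisted*. We put $c(\alpha)=\emptyset$ and $\alpha^*=\alpha+2$.

The *level* of $\alpha$ is the length of $c(\alpha)$. Fix a nondecreasing sequence of ordinals $\alpha[n]<\alpha$ with supremum $\alpha$, such that $\alpha[n]=0$ whenever $n$ is at most the level of $\alpha$.

**Definition 3.** The subspace $Z\subseteq\omega_1^{\,\omega}$ consists of the *regular* sequences $z\in\Omega^\omega$ and the *singular* sequences
$$c(\alpha)\,\alpha\,\alpha^*\,u,\qquad \alpha\in\Lambda,\quad u\in\Omega_0^{\,\omega}.$$
We call $\alpha$ the ordinal of such a sequence, and the level of $\alpha$ its level.

**Definition 4.** The set $X$ is obtained from $Z\times\mathbb Z_3$ by deleting the points $(z,j+2)$ with $z_0\in\Lambda^j$, for $j=0,1$. We regard the coordinates $z_k$ and the *sheet* $s\in\mathbb Z_3$ as functions on $X$, and apply the terms of Definition 3 to points of $X$.

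For plain $\alpha$ of level $k$, put
$$s_\alpha=s,\qquad \Sigma_\alpha=\{(z_0,\dots,z_{k-1})=c(\alpha),\ z_k\le\alpha,\ z_{k+1}=\alpha^*\}.$$
For $\alpha\in\Lambda^j$, put
$$s_\alpha=s-p(z_0),\qquad \Sigma_\alpha=\{z_0\le\alpha,\ z_1=\alpha^*,\ s_\alpha\in\{j,j+1\}\}.$$
Give $X$ the coarsest topology in which every $z_k$ is continuous and the following sets are clopen for all $i\in\mathbb Z_3$:
$$\{z_0=\beta,\ s=i\}\quad(\beta\in\Omega),\qquad \Sigma_\alpha\cap\{s_\alpha=i\}\quad(\alpha\text{ of level }0).\tag{1}$$

We use two published results.

**Theorem 1.** (a) (Frink, 1937) *Suppose each point $x$ of a Hausdorff space has a decreasing base of open neighbourhoods $U_n(x)$. Suppose also that for all $x,n$ there is $m$ such that, for every $y$,*
$$U_m(y)\cap U_m(x)\neq\emptyset\implies U_m(y)\subseteq U_n(x).$$
*Then the space is metrizable.*

(b) (van Mill et al., 1996) *A metrizable space with a continuous selection is completely metrizable.*

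Part (a) gives our first lemma (proof in Appendix A).

**Lemma 1.** *The space $X$ is metrizable, has weight $\aleph_1$, and has a base of clopen sets.*

We next take the two kinds of map in turn (proofs in Appendix A.1). Every way of sorting fails.

**Lemma 2.** *For every linear order on $X$ and every $\delta<\omega_1$, some pair of points in $\{z_0>\delta\}$ is not settled.*

A choice that does not come from an order succeeds.

**Lemma 3.** *There is a continuous selection $f\colon\mathcal F(X)\to X$.*

Together these answer the question.

**Theorem 2.** *There is a zero-dimensional, completely metrizable space of weight $\aleph_1$ that has a continuous selection for its nonempty closed sets and is not weakly orderable.*

*Proof.* By Lemmas 1 and 3, $X$ is zero-dimensional and metrizable, has weight $\aleph_1$, and has a continuous selection. It is completely metrizable by Theorem 1(b). A linear order with open rays would settle every pair, contrary to Lemma 2. ∎

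The weight is the least possible, in view of the positive result for separable metrizable spaces. In the language of the responsibility problem, the example reads as follows.

**Corollary 1.** *For each $n\ge2$, the $n$-point subsets of $X$ can be listed by a continuous map into $X^n$. Every listing obtained by sorting under a linear order is discontinuous at uncountably many sets.*

The example also answers a question of Gutev & Nogura (2004) about the dimension hypothesis in the theorem of Engelking et al. and Choban.

**Corollary 2.** *A zero-dimensional metrizable space with a continuous selection can have positive covering dimension.*

## 3 Conclusion

We have shown that a continuous selection on all closed sets does not imply weak orderability, even for complete metric spaces of weight $\aleph_1$. Outside Euclidean space, the discontinuity of all sorting maps therefore does not by itself create a responsibility problem. On $X$, finite sets can be listed continuously, but only by maps that do not sort.

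## References

M. Choban. Many-valued mappings and Borel sets I. *Trans. Moscow Math. Soc.* 22, 1970.

R. Engelking, R. W. Heath and E. Michael. Topological well-ordering and continuous selections. *Invent. Math.* 6, 1968.

W. G. Fleissner. Separation properties in Moore spaces. *Fund. Math.* 98, 1978.

A. H. Frink. Distance functions and the metrization problem. *Bull. Amer. Math. Soc.* 43, 1937.

V. Gutev. Extension of hyperspace selections. arXiv:2310.19085, 2023.

V. Gutev. On the variety of hyperspace selections. arXiv:2606.01431, 2026.

V. Gutev and T. Nogura. Some problems on selections for hyperspace topologies. *Appl. Gen. Topol.* 5, 2004.

B. Hayes, C. Saitis and G. Fazekas. The responsibility problem in neural networks with unordered targets. *ICLR Tiny Papers*, 2023.

M. Hrušák and I. Martínez-Ruiz. Selections and weak orderability. *Fund. Math.* 203, 2009.

M. Hrušák, P. J. Szeptycki and A. H. Tomita. Selections on Ψ-spaces. *Comment. Math. Univ. Carolin.* 42, 2001.

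J. Kulesza. An example in the dimension theory of metrizable spaces. *Topology Appl.* 35, 1990.

M. Levin. A remark on Kulesza's example. *Proc. Amer. Math. Soc.* 128, 2000.

E. Michael. Topologies on spaces of subsets. *Trans. Amer. Math. Soc.* 71, 1951.

J. van Mill, J. Pelant and R. Pol. Selections that characterize topological completeness. *Fund. Math.* 149, 1996.

J. van Mill and E. Wattel. Selections and orderability. *Proc. Amer. Math. Soc.* 83, 1981.

Y. Zhang, J. Hare and A. Prügel-Bennett. FSPool: Learning set representations with featurewise sort pooling. *ICLR*, 2020.

## A Proofs

Three consequences of the definitions are used throughout.

- **(P1)** The ordinal $\alpha^*$ determines $\alpha$. It is odd whenever $\alpha$ has positive level.
- **(P2)** If $z_k(x)=\alpha\in\Lambda$, then $\alpha$ has level $k$ and $x\in\Sigma_\alpha$. In particular, $\alpha$ determines all earlier coordinates of $x$.
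- **(P3)** Each $\Sigma_\alpha$ is clopen. If $\alpha$ has level $k$, then every value of $z_k$ on $\Sigma_\alpha$ is $\alpha$ or a successor.

For a regular point $x$, put
$$U_n(x)=\{y: s(y)=s(x),\ z_j(y)=z_j(x)\text{ for } j\le n\}.$$
For a singular point $x$ with ordinal $\alpha$ and level $k$, put
$$U_n(x)=\{y\in\Sigma_\alpha: s_\alpha(y)=s_\alpha(x),\ z_k(y)>\alpha[n],\ z_j(y)=z_j(x)\text{ for }k+2\le j\le n\}.$$
On $U_n(x)$, each of $z_0,\dots,z_n$ is a constant successor, apart from $z_k$ in the singular case.

**Lemma 1.** *The space $X$ is metrizable, has weight $\aleph_1$, and has a base of clopen sets.*

*Proof.* The sets $U_n(x)$ are clopen and decrease to $\{x\}$. For each $k$, the values of $z_k$ on them converge to $z_k(x)$. To see that they form a local base, it remains to check that each set in (1) contains or misses $U_n(x)$ for large $n$.

If $z_0(x)$ is a successor, then $z_0$ and $s$ are constant on $U_n(x)$. For large $n$, so is the truth value of any given condition $z_1=\alpha^*$. If instead $z_0(x)=\gamma\in\Lambda$, then $U_n(x)$ eventually misses any given slice $\{z_0=\beta\}$, $\beta\in\Omega$. It lies in one set $\Sigma_\gamma\cap\{s_\gamma=i\}$ and misses every other $\Sigma_\alpha$ of level $0$.

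Thus $X$ is Hausdorff and the $U_n(x)$ form a clopen base. There are $\aleph_1$ such sets, and $\aleph_1$ disjoint nonempty open slices, so the weight is $\aleph_1$.

We verify Frink's condition at $x$ and $n$. If $x$ is singular, we may assume that $n$ exceeds its level. Membership in $U_n(x)$ then depends only on $s,z_0,\dots,z_n$. Let $m>n$ and $w\in U_m(y)\cap U_m(x)$.

If $y$ is regular or has level greater than $n$, then $s,z_0,\dots,z_n$ are constant on $U_m(y)$. Hence $U_m(y)\subseteq U_n(x)$. Otherwise $y$ has an ordinal $\gamma$ of level $j\le n$, and
$$z_{j+1}(w)=\gamma^*,\qquad \gamma[m]<z_j(w)\le\gamma .$$

Suppose $x$ is regular. Then $\gamma^*=z_{j+1}(x)$ and $\gamma[m]<z_j(x)<\gamma$. By (P1), $x$ and $n$ leave only finitely many possibilities for $(j,\gamma)$, and a large enough $m$ excludes them all.

Suppose $x$ has ordinal $\alpha$ and level $k$. If $j=k$, then $\gamma=\alpha$ and $U_m(y)=U_m(x)$. If $j\ne k$, then the coordinate of $w$ with index $\max(j,k)+1$ is odd by (P1). This index is at most $m$ and lies in the even tail of the point of smaller level, which is a contradiction.

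Theorem 1(a) now applies. ∎

### A.1 Main Proofs

For Lemma 2 we need a notion of largeness. The set containing only the empty sequence is *full* in $\Omega_0^{\,0}$. A set $F\subseteq\Omega_0^{\,n+1}$ is *full* if $\{u:\beta u\in F\}$ is full for uncountably many $\beta\in\Omega_0$.

**Lemma 4.** *Assign colours from a countable set to some finite sequences from $\Omega_0$, so that every element of $\Omega_0^{\,\omega}$ has a coloured initial segment. Then all members of some full set carry one common colour.*

*Proof.* Call $w$ good if, for some full $F$, the sequences $wu$ with $u\in F$ carry a common colour. Coloured sequences are good. If $w\beta$ is good for every $\beta\in\Omega_0$, then uncountably many of these share the colour and the length of their witnesses, so $w$ is good. If the empty sequence were not good, we could therefore build an infinite sequence with no good initial segment, contrary to the hypothesis. ∎

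Let $\psi$ be a function with finitely many values, defined at least on the regular sequences, and let $c$ be a node. Write $E_\psi(c,v)$ if there is a full $F$ such that $\psi=v$ on all regular extensions of $cu$, for every $u\in F$. Since there are only countably many lengths,
$$E_\psi(c,v)\iff E_\psi(c\beta,v)\text{ for uncountably many }\beta\in\Omega_0.\tag{2}$$
Write $O_\psi(c,v)$ if $E_\psi(c\beta,v)$ holds for uncountably many $\beta\in\Omega_1$. Either property implies that $\psi$ takes the value $v$ at some regular extension of $c$.

**Lemma 5.** *Let $c$ be a node and let $A\subseteq\Lambda$ be stationary. Suppose that for every $\alpha\in A$ and $u\in\Omega_0^{\,\omega}$ there is $n$ such that $\psi$ takes a single value on all regular extensions of the nodes*
$$c\,\beta\,\alpha^*\,u_0\cdots u_{n-1},\qquad \beta\in\Omega,\quad\alpha[n]<\beta<\alpha.$$
*Then there is $v$ such that, for every sufficiently large $\beta\in\Omega$, the property $E_\psi(c\beta\alpha^*,v)$ holds for uncountably many $\alpha\in A$.*

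*Proof.* Fix $\alpha\in A$. Colour $u_0\cdots u_{n-1}$ by the single value in the hypothesis, whenever there is one. Lemma 4 gives a full set in some $\Omega_0^{\,n_\alpha}$ with a common colour $v_\alpha$. By the pressing down lemma, $\alpha[n_\alpha]$ and $v_\alpha$ take constant values $\beta_0$ and $v$ on a stationary set $A'\subseteq A$. For $\beta>\beta_0$, every $\alpha\in A'$ above $\beta$ has the required property. ∎

Let $Z'\subseteq Z$ consist of the regular sequences and the singular sequences with plain ordinal. The next lemma shows that if two values persist, repeated bisection leads to a discontinuity.

**Lemma 6.** *Let $\chi$ be a locally constant function on $Z'$ with finitely many values. There are values $v(c)$, one for each node, such that $\chi$ takes the value $v(c)$ at some regular extension of $c$, and $v(c\beta)=v(c)$ for all but countably many $\beta\in\Omega$.*

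*Proof.* We drop the subscript $\chi$. By Lemma 4 and local constancy at regular sequences, each node $c$ satisfies $E(c,v)$ for some $v$. Applying this to its odd children shows that it also satisfies $O(c,w)$ for some $w$. Call $c$ *split* if $E(c,v)$ and $O(c,w)$ hold for some $v\ne w$.

Suppose $c$ is split, with witnesses $v,w$. Local constancy at singular sequences gives the hypothesis of Lemma 5 for $A=\Lambda_c$. Here $\alpha^*$ is odd, so there is $t$ with $O(c\beta,t)$ for all large $\beta\in\Omega$. If $t\ne v$, use (2) to choose a large even $\beta$ with $E(c\beta,v)$. If $t=v$, choose a large odd $\beta$ with $E(c\beta,w)$. In both cases $c\beta$ is split.

Repeating this gives a regular sequence with arbitrarily long split initial segments. The function $\chi$ is not locally constant there. Hence no node is split.

At any node, therefore, all $E$-values and $O$-values coincide. Let $v(c)$ be their common value. If uncountably many children of $c$ had another value, then uncountably many would share that value and a parity. This would be a second $E$-value or $O$-value at $c$. ∎

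**Lemma 2.** *For every linear order on $X$ and every $\delta<\omega_1$, some pair of points in $\{z_0>\delta\}$ is not settled.*

*Proof.* Suppose $\prec$ settles all these pairs. For $z\in Z'$ with $z_0>\delta$, let $\chi(z)$ be the linear order on $\mathbb Z_3$ induced by the points $(z,0),(z,1),(z,2)$. On the clopen set $\{z_0\le\delta\}$, let $\chi$ be any fixed order. The maps $z\mapsto(z,i)$ from $Z'$ to $X$ are continuous, so $\chi$ is locally constant. Take $v(c)$ from Lemma 6 and let $\lhd$ be the linear order $v(\emptyset)$.

Fix $j\in\{0,1\}$. For regular $y$, let $\psi(y)$ be the truth value of the statement
$$j+p(y_0)\ \text{ precedes }\ j+1+p(y_0)\ \text{ in }\chi(y).$$
Take $\alpha\in\Lambda^j$ above $\delta$ and a singular sequence $z=\alpha\,\alpha^*u$. The points $x=(z,j)$ and $x'=(z,j+1)$ belong to $X$ and form a settled pair. Choose $n$ so that $\alpha[n]\ge\delta$ and one of $U_n(x),U_n(x')$ lies entirely before the other.

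Let $y$ be a regular extension of $\beta\,\alpha^*u_0\cdots u_{n-1}$, where $\alpha[n]<\beta<\alpha$. By the definition of $s_\alpha$,
$$(y,\,j+p(\beta))\in U_n(x),\qquad (y,\,j+1+p(\beta))\in U_n(x').$$
So $\psi$ has the same value at all such $y$, and Lemma 5 applies with $c=\emptyset$. This time $\alpha^*$ is even. By (2), there is a truth value $e$ with $E_\psi(\beta,e)$ for all large $\beta\in\Omega$.

Take such a $\beta$ with $v(\beta)=\lhd$, and a full set $F$ witnessing $E_\psi(\beta,e)$. At each coordinate, fullness offers uncountably many continuations, and only countably many of them change $v$. Hence $v(\beta u)=\lhd$ for some $u\in F$. Some regular extension $y$ of $\beta u$ then has $\chi(y)=\lhd$ and $\psi(y)=e$.

Doing this for one even and one odd $\beta$ gives
$$j\lhd j+1\iff j+1\lhd j+2 .$$
Taking $j=0$ and $j=1$, the statements $0\lhd1$, $1\lhd2$ and $2\lhd0$ are all true or all false. No linear order allows this. ∎

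We turn to the selection. Call a map $\Phi$ from a subspace of $\mathcal F(X)$ to $\mathcal F(X)$ a *local cut* if, for every $S$ in its domain, there is a clopen $C\subseteq X$ with $\Phi(T)=T\cap C$ for all $T$ in the domain near $S$. Local cuts are continuous. Indeed, $T\cap C\subseteq W$ means $T\subseteq W\cup(X\setminus C)$, and $T\cap C$ meets $W$ exactly when $T$ meets $C\cap W$.

We also note that, for clopen $C$, it is an open condition on $T$ that a given coordinate is nonconstant on $T\cap C$.

Call $S\in\mathcal F(X)$ *$k$-reduced* if $z_k$ is a constant successor on $S$, or if $S\subseteq\Sigma_\alpha$ for some $\alpha$ of level $k$. Simply minimizing $z_k$ would be discontinuous at limit ordinals. The next lemma avoids this by looking one coordinate ahead.

**Lemma 7.** *For each $k$ there is a local cut $\Phi_k$ on $\mathcal F(X)$ whose values are $k$-reduced.*

*Proof.* Say that an ordinal $\alpha$ of level $k$ *captures* $S$ if
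$$\emptyset\ne S\cap\{z_k\le\alpha\}\subseteq\Sigma_\alpha .$$
In that case $z_{k+1}=\alpha^*$ at every point of $S$ that minimizes $z_k$, so at most one ordinal captures $S$. If $\alpha$ does, put $\Phi_k(S)=S\cap\Sigma_\alpha$. Otherwise put $\Phi_k(S)=S\cap\{z_k=\beta\}$, where $\beta=\min z_k[S]$. This $\beta$ is a successor, since by (P2) a limit minimum would capture $S$.

Being captured by a given $\alpha$ is an open condition, so $\Phi_k$ is a local cut at captured sets.

Now suppose $S$ is not captured. Write $T_\beta=T\cap\{z_k=\beta\}$. All $T$ near $S$ have $\min z_k[T]=\beta$. We show that $\Phi_k(T)=T_\beta$ near $S$, according to the behaviour of $z_{k+1}$ on $S_\beta$.

*It is nonconstant.* Then it is nonconstant on $T_\beta$ for nearby $T$, and no such $T$ is captured.

*It is a constant successor $\xi$.* The same holds on $T_\beta$ for nearby $T$. The only ordinal that could capture $T$ is an $\alpha>\beta$ of level $k$ with $\alpha^*=\xi$. If there is such an $\alpha$, then $S$ meets the clopen set $\{z_k\le\alpha\}\setminus\Sigma_\alpha$, because $S$ is not captured. Nearby sets meet it too, and are not captured.

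*It is a constant limit $\gamma$.* By (P2), $\gamma$ has level $k+1$. So no point of $X$ has $z_k=\gamma$, and every point with $z_{k+1}=\gamma$ has $z_k=\beta$. For nearby $T$ we have $z_{k+1}\le\gamma$ on $T_\beta$, so any capturing ordinal is below $\gamma$. There are two subcases.

First suppose $S\subseteq\{z_k=\beta\}\cup\{z_k>\gamma\}$. The same holds for nearby $T$. Then $\Phi_k(T)=T_\beta$ whether or not $T$ is captured.

Otherwise there is $x\in S$ with $\beta<z_k(x)<\gamma$, and necessarily $z_{k+1}(x)\ne\gamma$. Choose $\eta$ with $z_k(x)+2\le\eta<\gamma$ and $z_{k+1}(x)\notin(\eta,\gamma]$. For nearby $T$, we have $z_{k+1}\in(\eta,\gamma]$ on $T_\beta$, and $T$ contains a point $y$ with
$$z_k(y)\le z_k(x),\qquad z_{k+1}(y)\notin(\eta,\gamma].$$
If $\alpha$ captured $T$, then $\alpha^*\in(\eta,\gamma]$, and so $\alpha>z_k(x)\ge z_k(y)$. This would give $y\in\Sigma_\alpha$ and $z_{k+1}(y)=\alpha^*$, a contradiction. ∎

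Call $S\in\mathcal F(X)$ *$n$-small* if $S\subseteq U_n(x)$ for some $x\in X$. This is an open condition. If $z_0$ is constant on an $n$-small set, then so is $s$.

**Lemma 8.** *There is a local cut $\Psi_0$ from the $0$-reduced sets to the $0$-small sets. For $n\ge1$, there is a local cut $\Psi_n$ from the sets that are both $(n-1)$-small and $n$-reduced to the $n$-small sets.*

*Proof.* Define a choice function on the nonempty subsets of $\mathbb Z_3$ by
$$g(\{i\})=g(\{i,i+1\})=i,\qquad g(\mathbb Z_3)=0 .$$
On sets with at most two elements, $g$ commutes with translations.

Let $S$ be $0$-reduced. Take $t=s$ if $z_0$ is a constant successor on $S$, and take $t=s_\alpha$ if $S\subseteq\Sigma_\alpha$ with $\alpha$ of level $0$. Put
$$\Psi_0(S)=S\cap\{t=g(t[S])\}.$$
Both descriptions may apply to the same $S$. If $\alpha$ is plain, the two functions $t$ are equal. If $\alpha$ is twisted, they differ by a constant on $S$ and take at most two values there. In either case they define the same set.

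Each description holds on a neighbourhood of $S$, on which $t[T]=t[S]$. So $\Psi_0$ is a local cut. Its values are $0$-small, because $\alpha[0]=0$ and every value of $s_\alpha$ on $\Sigma_\alpha$ is attained at a singular point with ordinal $\alpha$.

Now let $n\ge1$, and let $S$ be $(n-1)$-small and $n$-reduced. We first observe that
$$z_0,\dots,z_{n-1}\text{ are constant successors on }S\implies S\text{ is }n\text{-small}.\tag{3}$$
Indeed, $s$ is then constant. If $z_n$ is a constant successor, $S$ lies in $U_n(x)$ for a regular $x$. If $S\subseteq\Sigma_\gamma$ with $\gamma$ of level $n$, it lies in $U_n(x)$ for a singular $x$, since $\gamma[n]=0$.

If $S$ is $n$-small, put $\Psi_n(S)=S$. This is a local cut at such sets.

Suppose $S$ is not $n$-small. By (3), there is a unique $k<n$ such that $z_k$ is not a constant successor on $S$. Moreover, $S\subseteq U_{n-1}(x)$ for a singular $x$ of level $k$. Let $\alpha$ be its ordinal.

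We cannot have $z_k=\alpha$ throughout $S$. If we did, $z_{n+1}$ would be even on $S$, so by (P1) $S$ would lie in no $\Sigma_\gamma$ of level $n$. Then $z_n$ would be constant on $S$, giving $S\subseteq U_n(y)$ for any $y\in S$.

By (P3), $z_k$ is therefore nonconstant on $S$, and its minimum $\beta$ is a successor. Put $\Psi_n(S)=S\cap\{z_k=\beta\}$, which is $n$-small by (3).

Every $T$ near $S$ lies in $U_{n-1}(x)$, and $z_k$ is nonconstant on $T$ with minimum $\beta$. It remains to show that nearby $T$ are not $n$-small. A subset of $U_{n-1}(x)$ on which $z_k$ is nonconstant can lie in $U_n(x')$ only if $x'$ is singular with ordinal $\alpha$. It is thus $n$-small exactly when both of the following hold on it:

1. $z_k>\alpha[n]$;
2. $n=k+1$, or $z_n$ is a constant even successor.

The set $S$ fails one of these. Failure of the first is an open condition. If $S$ fails the second, then $z_n$ is nonconstant, a constant odd successor, or a constant limit on $S$. The last alternative would make $z_k$ constant by (P2), and the other two are open conditions. Hence $\Psi_n(T)=T\cap\{z_k=\beta\}$ for all $T$ in the domain near $S$. ∎

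**Lemma 3.** *There is a continuous selection $f\colon\mathcal F(X)\to X$.*

*Proof.* For $S\in\mathcal F(X)$, define
$$S_0=\Psi_0(\Phi_0(S)),\qquad S_n=\Psi_n(\Phi_n(S_{n-1})).$$
By Lemmas 7 and 8, these are decreasing nonempty closed subsets of $S$, and each depends continuously on $S$. Also $S_n\subseteq U_n(x_n)$ for some points $x_n$. We claim that there is $x\in X$ each of whose neighbourhoods contains some $S_n$.

Suppose first that every coordinate is eventually a constant successor on $S_n$. Then $s$ is eventually constant too, and these constants define the required regular point.

Otherwise, some $z_k$ is not a constant successor on any $S_n$. Then $x_n$ is singular of level $k$ for every $n\ge k$. The sets $U_n(x_n)$ meet pairwise. Hence these $x_n$ share their ordinal and their sheet, and $x_m$ agrees with $x_n$ in $z_0,\dots,z_n$ whenever $m\ge n\ge k$. They therefore determine a singular point $x\in X$ with $U_n(x)=U_n(x_n)$ for all $n\ge k$. This proves the claim.

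The point $x$ is unique since $X$ is Hausdorff. It lies in every $S_n$, since these sets are closed and decreasing. Put $f(S)=x$.

Given an open $W\ni f(S)$, choose $n$ with $S_n\subseteq W$. For all $T$ near $S$ we have $T_n\subseteq W$, and so $f(T)\in W$. ∎

**Corollary 1.** *For each $n\ge2$, the $n$-point subsets of $X$ can be listed by a continuous map into $X^n$. Every listing obtained by sorting under a linear order is discontinuous at uncountably many sets.*

*Proof.* List $f(S)$ first, remove it, and repeat. To check continuity, surround the points of $S$ by small disjoint neighbourhoods. A nearby set of the same size has one point in each, and $f$ picks the one next to $f(S)$. So every removal is continuous, and hence so is the list.

Now fix a linear order and a set $A$ of $n-2$ points. By Lemma 2, uncountably many unsettled pairs $\{x,y\}$ are disjoint from $A$. If sorting were continuous at $A\cup\{x,y\}$, then points near $x$ and $y$ would keep the positions of $x$ and $y$ in the list. The pair would then be settled. ∎

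**Corollary 2.** *A zero-dimensional metrizable space with a continuous selection can have positive covering dimension.*

*Proof.* A metric space of covering dimension zero has a sequence of clopen partitions with mesh tending to zero. Order the members of each partition, and compare two points in the first partition that separates them. This lexicographic order settles every pair. By Lemma 2, $X$ has no such order, so $\dim X>0$. ∎
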